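# Regularized online exp-concave optimization with unknown weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exp-concave losses admit $O(d\log T)$ regret even after a fixed convex regularizer is added to each of them. We ask what remains of this guarantee when the learner knows the regularizer but sees its weight only after each decision. For weights in $[a,1]$, we determine the minimax regret up to absolute constants. With $a=0$ and unit-size parameters it is $\Theta(d\ln(1+\sqrt T/d)+T^{1/3})$, whereas existing bounds give $O(\sqrt T)$. Our algorithm averages Newton-type proximal points over a short window of the regularization path. We then let the adversary choose from any finite family of Lipschitz convex regularizers. For a fixed family, an explicit modulus gives the minimax regret up to a logarithmic factor. For polyhedral families only three rates occur, namely $\log T$, $T^{1/3}$ and $\sqrt T$, and the same algorithm attains each of them.

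**Keywords:** Online learning; Exponential concavity; Regularization path; Proximal mapping; Minimax regret

## 1. Introduction

In regularized online optimization [1–3], a learner picks $\mathbf x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ in rounds $t=1,\dots,T$ and pays $F_t(\mathbf x_t)=f_t(\mathbf x_t)+r(\mathbf x_t)$. The loss $f_t$ is adversarial, and the convex regularizer $r$ is known. The goal is a small regret

$$R_T=\sum_{t=1}^TF_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^TF_t(\mathbf x).$$

Yang et al. [1] showed that their proximal online Newton step (ProxONS) has regret $O(d\log T)$ when each $f_t$ is exp-concave, although $F_t$ need not be. Their proof charges the regularizer at $\mathbf x_{t+1}$ and then shifts the time index. This step relies on the regularizer having the same weight in every round.

The weight may, however, be part of the data. A penalty can scale with the noise level of the current example, and a holding cost accrues over the unknown time until the next arrival. We therefore ask: *is it enough to know the shape of the regularizer, or must the learner also know its weight?* We study the losses

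$$F_t(\mathbf x)=f_t(\mathbf x)+\sum_{i=1}^k\lambda_{t,i}\,r_i(\mathbf x),\qquad \boldsymbol\lambda_t\ge0,\quad\|\boldsymbol\lambda_t\|_1\le1, \tag{1}$$

where $r_1,\dots,r_k$ are known and $(f_t,\boldsymbol\lambda_t)$ is revealed after $\mathbf x_t$ is chosen. To our knowledge, the best existing worst-case bound for (1) is $O(\sqrt T)$, even for $k=1$ [5,6]. We prove the following.

- **One regularizer.** For $\lambda_t\in[a,1]$ we find the minimax regret as a function of $d$, $T$, $a$ and the range of $r$. The unknown weight acts like $1/a$ extra dimensions until its cost saturates at $T^{1/3}$. This cost does not depend on $d$.
- **Any finite family.** When $\boldsymbol\lambda_t$ ranges over the probability simplex, a two-point modulus of the family bounds the minimax regret from both sides.
- **Polyhedral families.** The minimax regret is $\Theta(\log T)$, $\Theta(T^{1/3})$ or $\Theta(\sqrt T)$, and the gradients of the regularizers decide which.

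The exponent $1/3$ has a short explanation. An exp-concave loss can cancel a slope $\gamma$ only by contributing curvature $\gamma^2$. Weights with mean $\gamma$ can have a sum that fluctuates by $\sqrt{\gamma T}$. The two effects balance when $\sqrt{\gamma T}=\gamma^2T$, that is, at $\gamma=T^{-1/3}$.

**Organization.** Section 2 discusses earlier work. Section 3 states the algorithm and the results, and Section 4 proves them. Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$ and $r_{\mathbf w}=\sum_iw_ir_i$, and $\mathbf e_i$ is the $i$-th unit vector. For a convex function $h$, the one-sided directional derivative is $h'(\mathbf x;\mathbf v)$, and

$$\operatorname{prox}_h^A(\mathbf z)=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\Big\{h(\mathbf x)+\tfrac12\|\mathbf x-\mathbf z\|_A^2\Big\},\qquad \Gamma_h(\mathbf x,\mathbf y)=h(\mathbf x)+h(\mathbf y)-2h\Big(\frac{\mathbf x+\mathbf y}2\Big).$$

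The symbols $\lesssim$ and $\asymp$ hide absolute constants. Finally, $\psi(n,m)=n\ln(1+m/n)$ and $\psi(\infty,m)=m$. This function is nondecreasing in both arguments, and $\min\{n,m\}\ln2\le\psi(n,m)\le m$.

## 2. Related work

### 2.1. Regularized online optimization

Forward-backward splitting [2] and regularized dual averaging [3] handle a fixed regularizer with regret $O(\sqrt T)$, or $O(\log T)$ under strong convexity. Hazan et al. [4] obtained $O(d\log T)$ for unregularized exp-concave losses, and we use the quadratic surrogates of their follow-the-approximate-leader method. Composite exp-concave bounds appear in Uziel and El-Yaniv [7] and in Yang et al. [1]. Wang et al. [8] treat a fixed regularizer in environments between the stochastic and the adversarial.

For changing regularizers, the results of Hou et al. [6] give static regret $O(\sqrt T)$, and $O(\log T)$ if the losses are strongly convex. Scroccaro et al. [9] give bounds in terms of the errors of supplied predictions. These do not yield fast rates for exp-concave losses with unpredictable weights.

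### 2.2. Intermediate rates and perturbation

The rate $T^{1/3}$ is known in two other exp-concave problems. Hazan et al. [10] found it for one-dimensional logistic regression over horizons at most exponential in the diameter, where the rate becomes $\sqrt T$ in dimension two. Our lower bound borrows their idea of setting a rare steep loss against a frequent shallow quadratic. Simchowitz [11] found the same exponent for regret plus Euclidean movement cost. Our upper bound holds in every dimension and involves the range of $r$ rather than its Lipschitz constant.

Averaging perturbed leaders is a standard technique [12,13]. Frongillo et al. [14] recently showed, for forecasting, that perturbations of size $\sqrt t$ can preserve logarithmic regret on the squared loss. We perturb only the weights of the regularizers. Our key estimate, Lemma 2, is analogous to the central-path bound for self-concordant barriers [15]. The general link between minimax regret and curvature is developed in [16].

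## 3. Main results

We first describe the algorithm, then give its guarantees for one regularizer and for a family, and finally treat the stochastic case.

### 3.1. PathONS

Fix $\mathbf x_0\in\mathcal K$, and let $\mathbf g_t=\nabla f_t(\mathbf x_t)$ and $A_t=\epsilon I_d+\sum_{s\le t}\mathbf g_s\mathbf g_s^\top$. Define

$$q_t(\mathbf x)=\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle+\frac\beta2\langle\mathbf g_t,\mathbf x-\mathbf x_t\rangle^2,\qquad Q_t(\mathbf x)=\frac{\beta\epsilon}2\|\mathbf x-\mathbf x_0\|_2^2+\sum_{s\le t}q_s(\mathbf x).$$

The quadratic $Q_t$ has Hessian $\beta A_t$. Let $\mathbf c_t$ be its minimizer over $\mathbb R^d$. The *regularization path* after round $t$ is

$$\mathbf y_t(\mathbf w)=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\{Q_t(\mathbf x)+r_{\mathbf w}(\mathbf x)\}=\operatorname{prox}^{\beta A_t}_{r_{\mathbf w}}(\mathbf c_t),\qquad \mathbf w\ge0.$$

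We average this path over a window whose half-width is the square root of the cumulative weight. Divide $[-1,1]$ into $N=\lceil2\sqrt{T+4}\,\rceil$ equal intervals, and let $Z_1,\dots,Z_k$ be independent and uniform on their midpoints. Put

$$\Lambda_{t,i}=4+\sum_{s\le t}\lambda_{s,i},\qquad W_{t,i}=\Lambda_{t,i}+Z_i\sqrt{\Lambda_{t,i}}.$$

> **Algorithm 1: Path-averaged online Newton step (PathONS)**
>
> **Input:** $\beta$, $\epsilon$, $T$.
>
> For $t=1,\dots,T$:
> 1. Play $\mathbf x_t=\mathbb E_Z[\mathbf y_{t-1}(\mathbf W_{t-1})]$.
> 2. Observe $\mathbf g_t$ and $\boldsymbol\lambda_t$, and form $Q_t$ and $\boldsymbol\Lambda_t$.

**Remark 1.** The expectation is a finite average, so PathONS is deterministic. It uses $N^k$ proximal mappings per round, all with the same center and metric. A coordinate that vanishes throughout the window also vanishes in $\mathbf x_t$. For $k=1$, Theorem 3 gives a variant with one proximal mapping per round.

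### 3.2. Regret bounds for one regularizer

The first three assumptions are those of [1,4].

**Assumption 1.** Each $\exp(-\alpha f_t)$ is concave on $\mathcal K$.

**Assumption 2.** Each $f_t$ satisfies $\|\nabla f_t\|_2\le G$ on $\mathcal K$.

**Assumption 3.** The set $\mathcal K$ is compact and convex, with diameter at most $D$.

**Assumption 4.** Each $r_i:\mathcal K\to[0,B]$ is convex and continuous, with minimum $0$.

Throughout, we set $\beta=\frac12\min\{\frac1{4GD},\alpha\}$ and $\epsilon=\kappa/(\beta D)^2$ for a parameter $\kappa\in[1,T]$, and we write

$$C_T=\frac{\kappa}{2\beta}+\frac{2d}\beta\ln\Big(1+\frac T{\kappa d}\Big).$$

When $k=1$ we drop the index $i$.

**Theorem 1.** *Let $k=1$. Under Assumptions 1–4, PathONS satisfies, simultaneously for all $L\ge0$,*

$$R_T\lesssim C_T+B\sqrt L+\frac1\beta\sum_{t=1}^T\frac1{L+\Lambda_t}.$$

*In particular, $R_T\lesssim C_T+(B^2T/\beta)^{1/3}$.*

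All minimax statements below use the normalization $\alpha=G=D=1$ and allow randomized learners. Let $\mathcal V(d,T,a,B)$ be the supremum, over $(\mathcal K,r)$ satisfying Assumptions 3 and 4, of the minimax expected regret when $\lambda_t\in[a,1]$.

**Theorem 2.** *For all $d,T\ge1$, $a\in[0,1]$ and $B>0$, with $M=\min\{T,(B^2T)^{1/3}\}$,*

$$\mathcal V(d,T,a,B)\asymp d\ln\Big(1+\frac{\sqrt T}d\Big)+\frac1a\ln(1+aM).$$

*At $a=0$ the last term means $M$. PathONS with $\kappa=\min\{d,\sqrt T\}$ attains this rate without being given $a$ or $B$.*

**Remark 2.** Logarithmic regret survives for every fixed $a>0$, and the costs of dimension and weight add rather than multiply. The instance that forces the second term has $r(x)=b|x|$ and one fixed quadratic loss, which may be announced in advance. Only the weights are unknown.

**Theorem 3.** *Let $k=1$ and $\mu=(T/(\beta B^4))^{1/3}$. Under Assumptions 1–4, the decisions*

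$$\mathbf x_t=\operatorname{prox}^{\beta A_{t-1}}_{\Lambda_{t-1}r+\mu r^2/2}(\mathbf c_{t-1})$$

*satisfy $R_T\lesssim C_T+B+(B^2T/\beta)^{1/3}$. Moreover, each $\mathbf x_t$ lies on the path $\mathbf y_{t-1}(\cdot)$.*

### 3.3. Regret bounds for a family of regularizers

Now fix $\mathcal K$ and $r_1,\dots,r_k$, and let $V_T$ be the minimax regret when $\boldsymbol\lambda_t$ ranges over the probability simplex. The game with one regularizer and weights in $[a,1]$ corresponds to the family $\{ar,r\}$. The next assumption ensures that the losses are strong enough to offset the regularizers.

**Assumption 5.** We have $\alpha=G=D=1$, and each $r_i$ is $\frac19$-Lipschitz.

Define the modulus

$$\omega_T=\sup\Bigg\{\sqrt{n\sum_ip_i\big(r_i(\mathbf x)-r_i(\mathbf y)\big)^2}-n\,\Gamma_{r_{\mathbf p}}(\mathbf x,\mathbf y)-n\big(r_{\mathbf p}(\mathbf x)-r_{\mathbf p}(\mathbf y)\big)^2\Bigg\}. \tag{2}$$

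The supremum is over real $n\in[0,T]$, probability vectors $\mathbf p$, and $\mathbf x,\mathbf y\in\mathcal K$. The first term measures how much the regularizers fluctuate. The second is their own curvature, and the third is the curvature that a loss must contribute in order to cancel their mean slope.

**Theorem 4.** *Under Assumptions 1–5,*

$$\omega_T\lesssim1+V_T\qquad\text{and}\qquad V_T\lesssim k+(d+k\,\omega_T)\ln(1+T).$$

*PathONS with $\kappa=1$ attains the upper bound.*

For polyhedral families the logarithmic gap can be closed. Call an interior point $\mathbf x$ of $\mathcal K$ *regular* if every $r_i$ is affine near $\mathbf x$. A regular point is a *conflict* if $\nabla r_1(\mathbf x),\dots,\nabla r_k(\mathbf x)$ do not lie on one closed ray from the origin.

**Theorem 5.** *Suppose that Assumptions 1–5 hold, that $\mathcal K$ has nonempty interior, and that each $r_i$ is a maximum of finitely many affine functions. As $T\to\infty$:*

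1. *If there is a conflict, then $V_T=\Theta(\sqrt T)$.*
2. *If there is no conflict, but some regular point has both a zero and a nonzero gradient, then $V_T=\Theta(T^{1/3})$.*
3. *Otherwise, $V_T=\Theta(\log T)$.*

*The constants depend on $\mathcal K$ and the family. PathONS with $\kappa=1$ attains the rate in each case.*

### 3.4. Application to stochastic optimization

Consider $F(\mathbf x)=\mathbb E_\xi[f(\mathbf x;\xi)+\lambda(\xi)r(\mathbf x)]$, where $\lambda(\xi)\in[0,1]$ has unknown mean $\bar\lambda$. Following the online-to-batch conversion [17], run PathONS on $T$ independent samples and return the average decision $\bar{\mathbf x}_T$.

**Corollary 1.** *Suppose that Assumptions 1–4 hold for every sample with $\alpha=G=D=1$. With $\kappa$ and $M$ as in Theorem 2,*

$$\mathbb EF(\bar{\mathbf x}_T)-\min_{\mathcal K}F\lesssim\frac{\psi(d,\sqrt T)+\psi(1/\bar\lambda,M)}T.$$

**Remark 3.** The mean weight replaces the smallest weight. For fixed $B$, the rate is $O((d+1/\bar\lambda)\log T/T)$, and it is never worse than $O(d\log T/T+T^{-2/3})$.

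## 4. Theoretical analysis

We prove three lemmas, quote a fourth, and then derive the theorems.

### 4.1. Supporting results

**Lemma 1** (Lemma 3 of Hazan et al. [4]). *Under Assumptions 1–3, $q_t(\mathbf u)\le f_t(\mathbf u)-f_t(\mathbf x_t)$ for all $\mathbf u\in\mathcal K$.*

The next lemma limits how quickly a regularizer can fall along the path. Put $\nu_t=2t+\kappa$.

**Lemma 2.** *Let $\mathbf w\ge0$ and $\delta>0$. Set $\mathbf y=\mathbf y_t(\mathbf w)$, $\mathbf y'=\mathbf y_t(\mathbf w+\delta\mathbf e_i)$, $\mathbf v=\mathbf y'-\mathbf y$ and $\Delta=r_i(\mathbf y)-r_i(\mathbf y')$. Then:*

*(a) $\Delta\ge0$ and $\Gamma_{r_{\mathbf w}}(\mathbf y,\mathbf y')\le\delta\Delta$.*

*(b) $|r_{\mathbf w}(\mathbf y)-r_{\mathbf w}(\mathbf y')|\le\sqrt{\nu_t\delta\Delta/\beta}+\delta\Delta$.*

*(c) If $-r_{\mathbf w}'(\mathbf y;\mathbf v)\ge H\Delta$ for some $H>0$, then $\Delta\le\nu_t\delta/(\beta H^2)$. For $k=1$ and $w>0$, one may take $H=w$.*

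**Proof.** Let $J=Q_t+r_{\mathbf w}$. The functions $J$ and $J+\delta r_i$ are $\beta$-strongly convex in $\|\cdot\|_{A_t}$, with minimizers $\mathbf y$ and $\mathbf y'$. Hence

$$\frac\beta2\|\mathbf v\|_{A_t}^2\le J(\mathbf y')-J(\mathbf y)\le\delta\Delta-\frac\beta2\|\mathbf v\|_{A_t}^2. \tag{3}$$

In particular, $\beta\|\mathbf v\|_{A_t}^2\le\delta\Delta$. Since $Q_t$ is convex and $\mathbf y$ minimizes $J$, we also have $\Gamma_{r_{\mathbf w}}(\mathbf y,\mathbf y')\le\Gamma_J(\mathbf y,\mathbf y')\le J(\mathbf y')-J(\mathbf y)$. This proves (a).

For any $\mathbf x\in\mathcal K$,

$$\langle\nabla Q_t(\mathbf x),\mathbf v\rangle=\beta\epsilon\langle\mathbf x-\mathbf x_0,\mathbf v\rangle+\sum_{s\le t}\big(1+\beta\langle\mathbf g_s,\mathbf x-\mathbf x_s\rangle\big)\langle\mathbf g_s,\mathbf v\rangle.$$

Because $\beta GD\le1/8$, the Cauchy–Schwarz inequality gives

$$\langle\nabla Q_t(\mathbf x),\mathbf v\rangle^2\le\big(\beta^2\epsilon D^2+(9/8)^2t\big)\|\mathbf v\|_{A_t}^2\le\nu_t\delta\Delta/\beta. \tag{4}$$

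Thus $|Q_t(\mathbf y')-Q_t(\mathbf y)|\le\sqrt{\nu_t\delta\Delta/\beta}$, which together with (3) proves (b).

Optimality of $\mathbf y$ gives $-r_{\mathbf w}'(\mathbf y;\mathbf v)\le\langle\nabla Q_t(\mathbf y),\mathbf v\rangle$. Under the hypothesis of (c), inequality (4) therefore yields $H^2\Delta^2\le\nu_t\delta\Delta/\beta$. The last claim holds because convexity gives $r_i'(\mathbf y;\mathbf v)\le-\Delta$. ∎

To measure the fall of $r_i$ across the window in round $t$, define

$$\Delta_{t,i}=\sup_{\frac12\boldsymbol\Lambda_{t-1}\le\mathbf w\le\frac32\boldsymbol\Lambda_{t-1}}\Big\{r_i\big(\mathbf y_{t-1}(\mathbf w)\big)-r_i\big(\mathbf y_{t-1}(\mathbf w+4\sqrt{\Lambda_{t-1,i}}\,\mathbf e_i)\big)\Big\}. \tag{5}$$

**Lemma 3.** *Under Assumptions 1–4, for every $\mathbf u\in\mathcal K$, PathONS satisfies*

$$\sum_{t=1}^T\big(F_t(\mathbf x_t)-F_t(\mathbf u)\big)\le C_T+4\sum_ir_i(\mathbf u)+3\sum_{t,i}\frac{\lambda_{t,i}\Delta_{t,i}}{\sqrt{\Lambda_{t-1,i}}}.$$

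**Proof.** Let $\Phi_t=\min_{\mathcal K}(Q_t+r_{\mathbf W_t})$, which is a function of $Z$.

*One round.* Fix $t$ and $Z$. We have $W_{t,i}-W_{t-1,i}=\lambda_{t,i}\theta_i$, where

$$\theta_i=1+\sigma_iZ_i,\qquad\sigma_i=\frac1{\sqrt{\Lambda_{t,i}}+\sqrt{\Lambda_{t-1,i}}}\le\frac1{2\sqrt{\Lambda_{t-1,i}}}\le\frac14.$$

Let $\mathbf y=\mathbf y_{t-1}(\mathbf W_{t-1})$ and $J=Q_{t-1}+r_{\mathbf W_{t-1}}-\Phi_{t-1}$. Then $J(\mathbf x)\ge\frac\beta2\|\mathbf x-\mathbf y\|_{A_{t-1}}^2$ on $\mathcal K$. Since $\sum_i\lambda_{t,i}\theta_i\le3/2$,

$$Q_t+r_{\mathbf W_t}-\Phi_{t-1}\ge\Big(\frac J2+q_t\Big)+\sum_i\lambda_{t,i}\theta_i\Big(\frac J3+r_i\Big).$$

In the first bracket, we drop the square in $q_t$ and minimize the remaining quadratic lower bound. The $i$-th bracket in the sum is minimized at $\mathbf y_{t-1}(\mathbf W_{t-1}+3\mathbf e_i)$, and $J\ge0$ there. Therefore

$$\Phi_t-\Phi_{t-1}\ge\langle\mathbf g_t,\mathbf y-\mathbf x_t\rangle-\frac1\beta\|\mathbf g_t\|^2_{A_{t-1}^{-1}}+\sum_i\lambda_{t,i}\theta_i\,r_i\big(\mathbf y_{t-1}(\mathbf W_{t-1}+3\mathbf e_i)\big). \tag{6}$$

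*Averaging.* The first term of (6) has mean zero. For the $i$-th term of the sum, condition on $(Z_j)_{j\ne i}$, and write $\Lambda=\Lambda_{t-1,i}$ and $h=3/\sqrt\Lambda\le3/2$. For real $z\in[-1,3]$, let $\varphi(z)$ be the value of $r_i(\mathbf y_{t-1}(\mathbf W_{t-1}))$ when $Z_i$ is replaced by $z$. By Lemma 2(a), $\varphi$ is nonincreasing. Every cumulative weight is at least $4$, so (5) gives $\varphi(-1)-\varphi(3)\le\Delta_{t,i}$.

For each level $\tau$, the event $\varphi(Z_i+h)\le\tau<\varphi(Z_i)$ confines $Z_i$ to an interval of length $h$. Its probability is thus at most $h/2+1/N\le2/\sqrt\Lambda$. Integrating over $\tau\in[\varphi(3),\varphi(-1)]$ gives

$$\mathbb E[\varphi(Z_i)-\varphi(Z_i+h)]\le2\Delta_{t,i}/\sqrt\Lambda.$$

Also $|\mathbb E[Z_i\varphi(Z_i+h)]|\le\Delta_{t,i}$, because $\mathbb EZ_i=0$. It follows that

$$\mathbb E[\theta_i\varphi(Z_i+h)]\ge\mathbb E\varphi(Z_i)-3\Delta_{t,i}/\sqrt\Lambda.$$

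Removing the conditioning and using $\mathbb Er_i(\mathbf y)\ge r_i(\mathbf x_t)$, we obtain

$$\mathbb E[\Phi_t-\Phi_{t-1}]\ge r_{\boldsymbol\lambda_t}(\mathbf x_t)-\frac1\beta\|\mathbf g_t\|^2_{A_{t-1}^{-1}}-3\sum_i\frac{\lambda_{t,i}\Delta_{t,i}}{\sqrt{\Lambda_{t-1,i}}}. \tag{7}$$

*Summation.* We have $\Phi_0\ge0$. By Lemma 1,

$$\mathbb E\Phi_T\le Q_T(\mathbf u)+r_{\boldsymbol\Lambda_T}(\mathbf u)\le\frac\kappa{2\beta}+\sum_t\big(F_t(\mathbf u)-f_t(\mathbf x_t)\big)+4\sum_ir_i(\mathbf u).$$

Moreover, $\|\mathbf g_t\|^2_{A_{t-1}^{-1}}\le G^2/\epsilon\le1/\kappa\le1$. Using $z\le2\ln(1+z)$ on $[0,1]$ and then the AM–GM inequality for the eigenvalues of $A_T$,

$$\sum_t\|\mathbf g_t\|^2_{A_{t-1}^{-1}}\le2\ln\frac{\det A_T}{\det A_0}\le2d\ln\Big(1+\frac T{\kappa d}\Big).$$

Summing (7) over $t$ completes the proof. ∎

**Lemma 4.** *Let $0<\ell\le\gamma\le1/4$. There is a prior for $p$ on $[\gamma,\gamma+\ell]$ with the following property. If $z_1,z_2,\dots$ are independent Bernoulli$(p)$ variables given $p$, and $\hat p_t$ is a possibly randomized function of $z_1,\dots,z_{t-1}$, then*

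$$\sum_{t=1}^n\mathbb E(\hat p_t-p)^2\ge\frac\gamma2\ln\Big(1+\frac{n\ell^2}{20\gamma}\Big).$$

**Proof.** The van Trees inequality [18] states that $\mathbb E(\hat p_t-p)^2\ge1/((t-1)I+I_0)$. Here $I$ bounds the Fisher information of one sample, and $I_0$ is the Fisher information of a smooth prior density that vanishes at the endpoints. We may take $I=2/\gamma$. The density $\frac2\ell\sin^2(\pi(p-\gamma)/\ell)$ has $I_0=4\pi^2/\ell^2\le40/\ell^2$. The sum is therefore at least $\int_0^n(2s/\gamma+40/\ell^2)^{-1}ds$, which equals the stated bound. ∎

When we apply Lemma 4, we compare the learner with the minimizer of the mean loss given $p$. The expected regret is then at least the sum of the expected excess mean losses.

### 4.2. Proof of Theorem 1

Apply Lemma 2(c) with $H=w\ge\Lambda_{t-1}/2$ and $\delta=4\sqrt{\Lambda_{t-1}}$. Together with Assumption 4, this gives

$$\Delta_t\le\min\Big\{B,\ \frac{16\nu_{t-1}}{\beta\Lambda_{t-1}^{3/2}}\Big\}. \tag{8}$$

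Let $h_t=1/(L+\Lambda_t)$, and note that $\Lambda_t\le\frac54\Lambda_{t-1}$.

In rounds with $\Lambda_{t-1}\le L$, we use the first bound in (8) and $\lambda_t/\sqrt{\Lambda_{t-1}}\le3(\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}})$. In the other rounds, we use the second bound and $\lambda_t/\Lambda_{t-1}^2\le5(h_{t-1}-h_t)$. Summation by parts then yields

$$\sum_t\frac{\lambda_t\Delta_t}{\sqrt{\Lambda_{t-1}}}\le3B\sqrt L+\frac{80}\beta\sum_t\nu_{t-1}(h_{t-1}-h_t)\le3B\sqrt L+\frac{80}\beta\Big(\frac\kappa4+2\sum_{t=1}^Th_t\Big). \tag{9}$$

It remains to handle the term $4r(\mathbf u)$ in Lemma 3. Let $\mathbf u^*$ minimize $\sum_tF_t$.

If $\Lambda_T\le L$, then $L\ge4$, and the choice $\mathbf u=\mathbf u^*$ gives $4r(\mathbf u)\le2B\sqrt L$.

Otherwise, let $\mathbf u^0$ minimize $r$ and take $\mathbf u=\mathbf u^*+\frac4{\Lambda_T}(\mathbf u^0-\mathbf u^*)$. Convexity gives $\Lambda_Tr(\mathbf u)\le(\Lambda_T-4)r(\mathbf u^*)$, so

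$$\sum_tF_t(\mathbf u)+4r(\mathbf u)-\sum_tF_t(\mathbf u^*)\le\frac{4GDT}{\Lambda_T}\le\frac T{2\beta\Lambda_T}\le\frac1\beta\sum_th_t.$$

Lemma 3 and (9) now give the first claim. The second follows by taking $L=(T/(\beta B))^{2/3}$. ∎

### 4.3. Proof of Theorem 2 and Corollary 1

The claimed rate is $\psi(d,\sqrt T)+\psi(1/a,M)$, and $\beta=1/8$.

**Upper bound.** For $\kappa=\min\{d,\sqrt T\}$ we have $C_T\lesssim\psi(d,\sqrt T)$, since $\ln(1+z^2)\le2\ln(1+z)$. As $\Lambda_t\ge1+at$, the other terms in Theorem 1 are at most a constant times

$$B\sqrt L+\sum_{t=1}^T\frac1{L+1+at}\le B\sqrt L+\psi\Big(\frac1a,\frac T{L+1}\Big). \tag{10}$$

If $M=T$, take $L=0$. Otherwise $M^3=B^2T$, and we take $L=m^2/B^2$ with $m=\min\{M,1/a\}$. Then $B\sqrt L=m\lesssim\psi(1/a,M)$ and $T/L=M^3/m^2$. If $m=M$, the last term of (10) is at most $\psi(1/a,M)$. If $m=1/a$, it is at most $a^{-1}\ln(1+a^3M^3)\le3\psi(1/a,M)$.

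For the lower bound, it suffices to force each term separately.

**Lower bound, first term.** This is the usual coordinatewise construction for the squared loss (cf. [19]). Let $n=\min\{d,\lfloor\sqrt T\rfloor\}$, $\gamma=1/4$ and $\ell=1/(4\sqrt n)$. Take $\mathcal K=[\gamma,\gamma+\ell]^n$, embedded in $\mathbb R^d$, and $r=0$.

Give each coordinate $j$ an independent parameter drawn as in Lemma 4, and $\lfloor T/n\rfloor$ rounds with loss $\frac12(x_j-z_t)^2$. Use zero losses in any remaining rounds. These losses satisfy Assumptions 1 and 2, and the expected regret is at least

$$\frac n{16}\ln\Big(1+\frac T{160n^2}\Big)\gtrsim\psi(d,\sqrt T).$$

**Lower bound, second term.** Let $\gamma=\max\{a,1/M\}$. If $\gamma>1/4$, then $\psi(1/a,M)\lesssim\ln(1+T)\lesssim\psi(d,\sqrt T)$, and we are done. Otherwise put $b=\min\{B,1/(8\gamma)\}$ and $\ell=8b\gamma^2\le\gamma$. On $\mathcal K=[0,1]$, with $z_t$ as in Lemma 4, take

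$$r(x)=bx,\qquad\lambda_t=\gamma+\frac{z_t}2\in[a,1],\qquad f_t(x)=-\frac b2(3\gamma+\ell)x+\frac{b\ell}4x^2.$$

Here $|f_t'|\le2b\gamma\le1$ and $f_t''=4b^2\gamma^2\ge(f_t')^2$, so Assumptions 1 and 2 hold.

Given $p$, the mean loss equals, up to an additive constant,

$$\frac b{4\ell}(\gamma+\ell-\ell x-p)^2.$$

This expression vanishes at a point of $[0,1]$, and $b/(4\ell)=1/(32\gamma^2)$. By Lemma 4 with $\hat p_t=\gamma+\ell-\ell x_t$, the expected regret is at least

$$\frac1{64\gamma}\ln\Big(1+\frac{\min\{64B^2T\gamma^3,\ \gamma T\}}{20}\Big)\gtrsim\frac1\gamma\ln(1+\gamma M).$$

The last step uses $B^2T\ge M^3$, $T\ge M$ and $\gamma M\ge1$. The right side equals $\psi(1/a,M)$ if $\gamma=a$, and equals $M\ln2\gtrsim\psi(1/a,M)$ if $\gamma=1/M$. This proves Theorem 2.

**The corollary.** For $u\in(0,1]$, convexity gives $\mathbb Eu^{\lambda(\xi)}\le1-\bar\lambda(1-u)\le e^{-\bar\lambda(1-u)}$. Hence

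$$\mathbb E\frac1{L+\Lambda_t}=\int_0^1\mathbb E\,u^{L+\Lambda_t-1}\,du\le\int_0^1e^{-(L+3+\bar\lambda t)(1-u)}du\le\frac1{L+1+\bar\lambda t}.$$

The upper bound above therefore holds for $\mathbb ER_T$ with $a=\bar\lambda$. Since $\mathbf x_t$ is independent of the $t$-th sample and $F$ is convex, $\mathbb EF(\bar{\mathbf x}_T)-\min F\le\mathbb ER_T/T$. ∎

### 4.4. Proof of Theorem 3

Define $\mathbf x_t'$ in the same way as $\mathbf x_t$, with $\Lambda_{t-1}+3$ in place of $\Lambda_{t-1}$, and let $\Delta_t'=r(\mathbf x_t)-r(\mathbf x_t')$. The function $r^2$ is convex. The derivation of (6) thus applies with $Z=0$ and with $Q_t+\mu r^2/2$ in place of $Q_t$. Summing as in Lemma 3 gives

$$R_T\le C_T+4B+\frac{\mu B^2}2+\sum_t\lambda_t\Delta_t'.$$

At a point $\mathbf x$, the functions $\mu r^2/2$ and $\mu r(\mathbf x)\,r(\cdot)$ have the same directional derivatives. With $w=\Lambda_{t-1}+\mu r(\mathbf x_t)$, the optimality conditions therefore give

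$$\mathbf x_t=\mathbf y_{t-1}(w),\qquad\mathbf x_t'=\mathbf y_{t-1}(w+3-\mu\Delta_t').$$

If $\Delta_t'>0$, Lemma 2(a) forces $3-\mu\Delta_t'>0$. Lemma 2(c) and $\nu_{t-1}\le3T$ then give

$$\Delta_t'\le\min\Big\{\frac3\mu,\ \frac{9T}{\beta\Lambda_{t-1}^2}\Big\}.$$

Split the rounds according to whether $\Lambda_{t-1}\le L$, where $L=\sqrt{\mu T/\beta}$. This yields

$$\sum_t\lambda_t\Delta_t'\lesssim\frac L\mu+\frac T{\beta L}=2\sqrt{\frac T{\beta\mu}}.$$

For the stated $\mu$, both $\mu B^2$ and $\sqrt{T/(\beta\mu)}$ equal $(B^2T/\beta)^{1/3}$. ∎

### 4.5. Proof of Theorem 4

**Upper bound.** Each round adds at most $2$ to the regret, so we may assume $k\le T$. Fix $t$, $i$ and a vector $\mathbf w$ allowed in (5). Apply Lemma 2 at time $t-1$ with $\delta=4\sqrt{\Lambda_{t-1,i}}$, and put

$$\rho=\delta\Delta,\qquad S=\|\mathbf w\|_1,\qquad\mathbf p=\mathbf w/S.$$

Since $\|\boldsymbol\Lambda_{t-1}\|_1=t-1+4k$, we have $(t+3)/2\le S\le8T$. Hence $\nu_{t-1}/\beta\le32S$. Also $\rho\le4\sqrt{2S}/9\le S$. Parts (a) and (b) of Lemma 2 now give

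$$S\,\Gamma_{r_{\mathbf p}}(\mathbf y,\mathbf y')\le\rho,\qquad S\big(r_{\mathbf p}(\mathbf y)-r_{\mathbf p}(\mathbf y')\big)^2\le49\rho.$$

On the other hand,

$$S\sum_jp_j\big(r_j(\mathbf y)-r_j(\mathbf y')\big)^2\ge w_i\Delta^2\ge\rho^2/32.$$

Taking $n=10^{-6}S$ in (2) shows that $\omega_T\ge(10^{-3}/\sqrt{32}-50\cdot10^{-6})\rho\ge10^{-4}\rho$. Thus $\Delta_{t,i}\lesssim\omega_T/\sqrt{\Lambda_{t-1,i}}$. Since $\sum_t\lambda_{t,i}/\Lambda_{t-1,i}\le\frac54\ln(1+T)$, Lemma 3 gives the upper bound.

**Lower bound.** For $\mathbf u\in\mathcal K$, $\|\mathbf g\|_2\le1/9$ and $|\theta|\le2$, consider the loss

$$f(\mathbf x)=\theta s+\tfrac92s^2,\qquad s=\langle\mathbf g,\mathbf x-\mathbf u\rangle. \tag{11}$$

It satisfies Assumptions 1 and 2, because $(\theta+9s)^2\le9$ on $\mathcal K$. By Assumption 5, $r_{\mathbf p}$ has a subgradient at $\mathbf u$ of norm at most $1/9$. If we take this subgradient as $\mathbf g$ and set $\theta=-1$, then $f+r_{\mathbf p}$ is minimized at $\mathbf u$.

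The adversary can therefore extend any sequence by losses minimized at its best fixed decision, and doing so cannot lower the regret. Hence $V_T\ge0$, and it suffices to force regret within the first $m\le T$ rounds.

Take $(n,\mathbf p,\mathbf x,\mathbf y)$ for which the expression in (2) is positive. Let $U$ be its square-root term, and write $\bar\Gamma=\Gamma_{r_{\mathbf p}}(\mathbf x,\mathbf y)$ and $\bar\Delta=r_{\mathbf p}(\mathbf x)-r_{\mathbf p}(\mathbf y)$. The expression is at most $U$, and

$$n\bar\Gamma+n\bar\Delta^2\le U.$$

It is enough to show that $V_T\gtrsim U$ whenever $U\ge150$.

Let $c=10^{-4}$ and $m=\lceil cn\rceil$. Since $n\ge U^2$, we have $m\le2cn\le T$. In each of the first $m$ rounds, charge one regularizer drawn independently from $\mathbf p$. Use the loss (11) for which $\bar F=f+r_{\mathbf p}$ is minimized at $\mathbf u=(\mathbf x+\mathbf y)/2$.

The learner's expected loss is at least $m\bar F(\mathbf u)$. Let $X=\sum_{t\le m}(F_t(\mathbf x)-F_t(\mathbf y))$. Comparing with the better of $\mathbf x$ and $\mathbf y$ gives

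$$\mathbb ER_m\ge\frac12\mathbb E|X|-\frac m2\Gamma_{\bar F}(\mathbf x,\mathbf y). \tag{12}$$

The variance $\sigma^2$ of $X$ satisfies $\sigma^2=\frac mn(U^2-n\bar\Delta^2)\ge cU^2/2\ge1$. The centered summands are bounded by $1$, so $\mathbb E(X-\mathbb EX)^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge\sigma/2$, and hence $\mathbb E|X|\ge\sigma/4$.

Next let $s=\langle\mathbf g,\mathbf x-\mathbf u\rangle$. The numbers $r_{\mathbf p}(\mathbf x)-r_{\mathbf p}(\mathbf u)-s$ and $r_{\mathbf p}(\mathbf y)-r_{\mathbf p}(\mathbf u)+s$ are nonnegative, with sum $\bar\Gamma$ and difference $\bar\Delta-2s$. Thus $2|s|\le|\bar\Delta|+\bar\Gamma$. As $\bar\Gamma\le1/9$,

$$\Gamma_{\bar F}(\mathbf x,\mathbf y)=\bar\Gamma+9s^2\le5(\bar\Gamma+\bar\Delta^2)\le5U/n.$$

Substituting both estimates into (12) gives $\mathbb ER_m\ge(\frac18\sqrt{c/2}-5c)U\ge3\cdot10^{-4}U$. ∎

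### 4.6. Proof of Theorem 5

**Upper bounds.** We first show that for any $\mathbf y,\mathbf y'\in\mathcal K$, with $\mathbf v=\mathbf y'-\mathbf y$, there is a regular point $\mathbf z$ such that

$$r_j'(\mathbf y;\mathbf v)=\langle\nabla r_j(\mathbf z),\mathbf v\rangle\quad\text{for all }j. \tag{13}$$

Choosing which affine piece attains the maximum in each $r_j$ covers $\mathcal K$ by finitely many closed convex cells. The cells with nonempty interior cover a dense subset of $\mathcal K$, and hence all of $\mathcal K$. One of them contains $\mathbf y+\tau\mathbf v$ for a sequence $\tau\downarrow0$, so it contains an initial part of the segment. Any interior point of that cell satisfies (13).

In case 1, Lemma 3 and $\Delta_{t,i}\le1/9$ give regret $O(\sqrt T)$.

In case 2, consider Lemma 2 with $\Delta>0$, so that $r_i'(\mathbf y;\mathbf v)\le-\Delta<0$. Since there is no conflict, (13) gives $r_j'(\mathbf y;\mathbf v)\le0$ for every $j$. Lemma 2(c) then applies with $H=w_i$. Consequently (8) and (9) hold for each index $i$, and the choice $L=T^{2/3}$ gives regret $O(T^{1/3})$.

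In case 3, the gradients at each regular point are either all zero or all positive multiples of one nonzero vector. Only finitely many ratios of their lengths occur. Let $a\in(0,1]$ be a lower bound on these ratios. When $\Delta>0$, (13) gives $r_j'(\mathbf y;\mathbf v)\le-a\Delta$ for every $j$. In round $t$, Lemma 2(c) thus applies with $H=a\|\mathbf w\|_1\ge at/2$, so

$$\frac{\Delta_{t,i}}{\sqrt{\Lambda_{t-1,i}}}\le\frac{16\nu_{t-1}}{\beta a^2t^2}\lesssim\frac1{a^2t}.$$

Lemma 3 gives regret $O(\log T)$.

**Lower bounds.** In cases 1 and 2 we use Theorem 4 with $n=T$. We take $\mathbf x$ and $\mathbf y$ close enough to the relevant regular point that $\Gamma_{r_{\mathbf p}}(\mathbf x,\mathbf y)=0$.

At a conflict, two of the regularizers have slopes of strictly opposite signs in some direction. Choose $\mathbf x-\mathbf y$ in that direction, and mix these two regularizers so that $r_{\mathbf p}(\mathbf x)=r_{\mathbf p}(\mathbf y)$. Then $\omega_T=\Omega(\sqrt T)$.

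In case 2, after relabeling we can arrange that $r_1(\mathbf x)-r_1(\mathbf y)=\tau\in(0,1/9]$ and $r_2(\mathbf x)=r_2(\mathbf y)$. The choice $p_1=T^{-1/3}$, $p_2=1-p_1$ gives $\omega_T\ge(\tau-\tau^2)T^{1/3}$.

In case 3, always charge $r_1$, and fix a regular point $\mathbf u$. Write $\nabla r_1(\mathbf u)=\chi\mathbf g$ with $\chi\in\{0,1\}$ and $0<\|\mathbf g\|_2\le1/9$. Use (11) with $\theta=\frac14-z_t-\chi$, where $z_t$ comes from Lemma 4 with $\gamma=1/4$. Given $p$, the mean loss is at least

$$r_1(\mathbf u)+\big(\tfrac14-p\big)s+\tfrac92s^2,$$

with equality near $\mathbf u$. For a small enough fixed $\ell$, the minimum of this quadratic is attained in that neighborhood. The excess mean loss is therefore at least $\frac1{18}(\frac14+9s-p)^2$ at every point of $\mathcal K$. Lemma 4 gives $V_T=\Omega(\log T)$. ∎

## 5. Examples

We report no experiments and instead apply the theorems to concrete families. Let $\mathcal K$ be the Euclidean ball of radius $1/2$ about the origin, with $d\ge2$, and rescale each family to satisfy Assumption 5. Theorem 5 gives the following rates.

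| Family | Gradients at regular points | Minimax regret |
|---|---|---|
| $\lVert\mathbf x\rVert_1$ and $2\lVert\mathbf x\rVert_1$ | positive multiples | $\Theta(\log T)$ |
| $0$ and $\lVert\mathbf x\rVert_1$ | one vanishes | $\Theta(T^{1/3})$ |
| $\lVert\mathbf x\rVert_1$ and $\max\{\lVert\mathbf x\rVert_1-\frac14,0\}$ | aligned, and one vanishes near the origin | $\Theta(T^{1/3})$ |
| $\lVert\mathbf x\rVert_1$ and $\lVert\mathbf x\rVert_\infty$ | conflict | $\Theta(\sqrt T)$ |
| $\lVert\mathbf x\rVert_1$ and $\lVert\mathbf x\rVert_1+\varepsilon\lvert x_1\rvert$, for any $\varepsilon>0$ | conflict | $\Theta(\sqrt T)$ |

An unpredictable doubling of the whole $\ell_1$ penalty thus keeps the regret logarithmic. An arbitrarily small unpredictable reweighting of one coordinate raises it to $\sqrt T$.

Without polyhedrality, other exponents occur. On $[-\frac12,\frac12]$, take the two functions $|x|^q\pm x$ with $q>2$, suitably scaled and shifted. Their midpoint gaps are at least a constant times $|x-y|^q$, so $\omega_T=O(T^{(q-2)/(2q-2)})$. Taking $y=-x$ and $\mathbf p=(\frac12,\frac12)$ in (2) attains this order. By Theorem 4, every exponent in $(0,\frac12)$ arises in this way.

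## 6. Conclusions

The logarithmic regret of regularized exp-concave optimization does not require knowing the weight of the regularizer, provided that the weight stays away from zero. If the weight may vanish, the worst-case price is $T^{1/3}$ in every dimension. For polyhedral families, the only other possibility is $\sqrt T$, which occurs exactly when two regularizers pull in different directions at some regular point.

Two questions remain. Theorem 4 leaves a factor $k\log T$ between its bounds for general families, in addition to its additive terms. Also, PathONS uses a number of proximal mappings that is exponential in $k$, and we do not know whether one mapping per round can be near-optimal for every family.
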